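\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\IB}{\mathcal I_{\mathrm B}}
\newcommand{\IG}{\mathcal I_{\mathrm G}}
\newcommand{\IS}{\mathcal I_{*}}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title{The Information Geometry of Probit Mixed Models: A Design-Free Gaussian Comparison Below a Sharp Variance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The Fisher information of a binary mixed model limits how precisely fixed effects, variance components and marginal $R^2$ can be estimated. With crossed, spatial or phylogenetic random effects, it is defined by exponentially many high-dimensional integrals. We determine it up to a constant factor for the probit link. Suppose that the fixed-effect predictors are bounded and that each observation has random-effect variance at most $\sigma^2<1$. Then the Fisher metric of the binary responses is equivalent to that of the latent linear mixed model in which every observation has its own unknown scale. The latter metric has a closed form. The equivalence holds in all directions of the mean and covariance, and its constant depends on neither the sample size nor the design. The variance restriction is sharp: at $\sigma^2=1$, a latent intraclass correlation of one half, the ratio of the two metrics can be arbitrarily small, even for the intercept. Under the same bounds we obtain the Cram\'er--Rao bound for marginal quasi-$R^2$, and the total variation distance between nearby models, up to constant factors.

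\medskip
\noindent\textbf{Keywords:} Fisher information; generalized linear mixed models; multivariate probit; dichotomization; coefficient of determination

\section{Introduction}
Generalized linear mixed models (GLMMs) for binary traits are routinely summarized by variance components and a marginal $R^2$ (Nakagawa \& Schielzeth, 2013). Qin et al.\ (2026) gave this summary a geometric basis. They integrate out the random effects, place a diagonal working metric on the marginal model, and derive inference for many independent clusters of bounded size. As they point out, the working metric does not represent the dependence between observations. The marginal model also has an intrinsic metric, its Fisher information, which does. For a linear mixed model that metric is explicit for every design. For a binary model it is not, and so a basic question arises: how much of the information in a dependent Gaussian vector survives when only the signs are recorded?

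Three lines of work bear on this question. First, the cost of dichotomization is classical for single observations and pairs of relatives (Dempster \& Lerner, 1950), and it is well known that signs carry no information about latent scales (Chib \& Greenberg, 1998). Second, likelihood asymptotics are available for particular structures. Examples are large independent clusters (Jiang et al., 2022; Gao et al., 2026) and the consistency theory for crossed effects of Jiang (2013), which extracts a tractable subset of the data. Third, under general dependence one can use pairwise moments of the signs (Heagerty \& Lele, 1998; Dirksen et al., 2022), and moments give lower bounds on information (Stein et al., 2014). The resulting constants deteriorate with the largest eigenvalue of the latent covariance, which diverges as soon as one random effect is shared by many observations. To our knowledge, no published result determines the information in the signs uniformly over covariance structures.

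We give such a result in two parts. Theorem 1 shows that, apart from the latent scales, dichotomization loses at most a constant factor of information in every direction. It assumes bounded fixed-effect predictors and random-effect variances at most $\sigma^2<1$, and nothing else about the design. Theorem 2 shows that this is false at $\sigma^2=1$. Both are finite-sample statements about local geometry. We do not construct an estimator that attains the information bound uniformly, and we do not treat the logit link.

Section 2 defines the metrics, and Section 3 states the comparison. Section 4 applies it to marginal $R^2$ and to a variance component. Section 5 discusses limitations. Proofs are in Appendix A.

\section{The Marginalized Probit Model}
\subsection{Binary and Gaussian Information}
Let $\xi\sim\mathcal N(\eta,\Sigma)$ be the vector of $n$ linear predictors. In a GLMM, $\eta=X\beta$ and $\Sigma=Z\Sigma_uZ^\top$, but we allow any vector $\eta$ and any positive semidefinite $\Sigma$. The responses are
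$$y_i=1\{\xi_i+e_i>0\},\qquad e\sim\mathcal N(0,I)\text{ independent of }\xi .$$
Write $\theta=(\eta,\Sigma)$ and $V=I+\Sigma$. The marginal probability $P_\theta(y)$ is an orthant probability of $\mathcal N(\eta,V)$, and it is smooth wherever $V\succ0$.

A \emph{direction} is a pair $v=(\delta,\Delta)$ of a vector and a symmetric matrix. The information about $v$ in the binary responses and in the latent Gaussian responses $\xi+e$ is, respectively,
$$\IB(v)=\sum_{y}\frac{\{\partial_tP_{\theta+tv}(y)|_{t=0}\}^2}{P_\theta(y)},\qquad
\IG(v)=\delta^\top V^{-1}\delta+\tfrac12\tr(V^{-1}\Delta V^{-1}\Delta).$$

\subsection{Removing the Latent Scales}
Multiplying each latent response by its own positive constant leaves $y$ unchanged. The corresponding directions are $g_D=(D\eta,\;DV+VD)$ with $D$ diagonal. Define
$$\IS(v):=\min_{D}\IG(v+g_D).$$
This is the efficient information in the linear mixed model with one unknown scale per observation.

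\medskip\noindent\textbf{Proposition 1 (Closed Form and Upper Bound).} Let $b_i=\eta_i(V^{-1}\delta)_i+(V^{-1}\Delta)_{ii}$, and let $\circ$ be the entrywise product. For every $\theta$ and $v$,
\begin{equation}\label{closed}
\IB(v)\le\IS(v)=\IG(v)-b^\top\{I+V^{-1}\circ(V+\eta\eta^\top)\}^{-1}b .
\end{equation}
The proposition is elementary. Our subject is the reverse inequality.

\section{Comparison Theory}
\subsection{Regularity Conditions}
\noindent\textbf{Assumption (R1) (Bounded Predictors).} $|\eta_i|\le B$ for all $i$.

\smallskip\noindent\textbf{Assumption (R2) (Subcritical Variance).} $\Sigma_{ii}\le\sigma^2$ for all $i$, where $0<\sigma^2<1$.

\smallskip
Assumption (R2) keeps the share $\Sigma_{ii}/(1+\Sigma_{ii})$ of latent variance due to random effects uniformly below one half. The matrix $\Sigma$ may be singular, dense or unbalanced, and it may have eigenvalues of order $n$.

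\subsection{Main Results}
\noindent\textbf{Theorem 1 (Equivalence of Metrics).} There is a constant $c>0$, depending only on $B$ and $\sigma^2$, such that for every $n$, every $\theta$ satisfying (R1) and (R2), and every direction $v$,
$$c\,\IS(v)\le\IB(v)\le\IS(v).$$

\medskip\noindent\textbf{Theorem 2 (Sharpness).} There are models with $\eta=0$ and $\Sigma_{ii}=1$ for all $i$ in which $\IB(v)/\IS(v)$ is arbitrarily small for the intercept direction $v=(\mathbf 1,0)$.

\medskip
The models in Theorem 2 are balanced one-way layouts whose random intercepts sum to zero. Together, the theorems show that a design-free comparison over $\{|\eta_i|\le B,\ \Sigma_{ii}\le\sigma^2\}$ holds if and only if $\sigma^2<1$.

Theorem 1 extends to a neighbourhood whose radius does not shrink with $n$. Let $d_{\mathrm H}$ be the Hellinger distance, that is, the $L^2$ distance between root densities. For $\theta'=(\eta',\Sigma')$ and $V'=I+\Sigma'$, put
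$$h_*=\inf_{D\succ0\text{ diagonal}}d_{\mathrm H}\{\mathcal N(\eta,V),\,\mathcal N(D\eta',DV'D)\}.$$

\noindent\textbf{Corollary 1 (Nearby Models).} There is $c>0$, depending only on $B$ and $\sigma^2$, such that if $\theta$ satisfies (R1) and (R2) and $h_*\le c$, then
$$c\,h_*\le d_{\mathrm{TV}}(P_\theta,P_{\theta'})\le h_* .$$

\subsection{Construction Behind the Lower Bound}
We need a statistic of moderate variance whose mean responds to $v$. Suppose first that we could see a very noisy Gaussian copy $U$ of $\xi$. Given $U$, the covariance of $\xi$ has bounded eigenvalues, and a quadratic form in working responses serves the purpose. These are the marginal working responses of Qin et al.\ (2026), computed conditionally on $U$; see also Breslow and Clayton (1993). We make the form insensitive to $U$, in the spirit of Neyman (1959) and Robins et al.\ (2008). The inequality of Brascamp and Lieb (1976) then lets us remove $U$.

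The removal is cheap only for observations whose conditional variance changes little with the precision of $U$. Each observation has this property at most precisions, which is the idea behind pinning lemmas (Montanari, 2008; Eldan, 2020). The difficulty is that the observations carrying the information about $v$ also change with the precision. Lemma A.1 resolves it by letting each observation lose precision at its own speed. To reach the exact threshold, we then oversample observations with extreme predictors and reweight them as in Horvitz and Thompson (1952).

\section{Case Studies}
\subsection{Marginal quasi-$R^2$ under arbitrary dependence}
Let $\eta$ and $\Sigma$ depend smoothly on a vector $\vartheta$ of fixed effects and variance parameters, of any dimension. The estimand of Qin et al.\ (2026) involves only univariate margins, so it is defined for every design. For the probit link it is $\rho^2=\mathcal F/(1+\mathcal F)$, where
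$$\mathcal F=\min_{t}\frac1n\sum_i\frac{\iota(\eta_i/\sqrt{V_{ii}})}{V_{ii}}(\eta_i-t)^2,\qquad
\iota(x)=\frac{\varphi(x)^2}{\Phi(x)\{1-\Phi(x)\}},$$
and $\varphi,\Phi$ are the standard normal density and distribution function. Let $v_u$ be the derivative of $(\eta,\Sigma)$ along a parameter direction $u$. With $0/0=0$, define
$$\mathcal V=\sup_u\frac{(u^\top\nabla_\vartheta\rho^2)^2}{\IB(v_u)},\qquad
\mathcal V_*=\sup_u\frac{(u^\top\nabla_\vartheta\rho^2)^2}{\IS(v_u)} .$$
Here $\mathcal V$ is the Cram\'er--Rao bound, the least variance of an estimator that is locally unbiased at $\vartheta$. Theorem 1 immediately gives the following.

\medskip\noindent\textbf{Corollary 2 (Information Bound).} Under (R1) and (R2), $\mathcal V_*\le\mathcal V\le\mathcal V_*/c$, with $c$ as in Theorem 1.

\medskip
By \eqref{closed}, computing $\mathcal V_*$ requires no integration over the random effects. The same statement holds for any other differentiable summary, such as the latent-scale $R^2$ or a heritability.

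\subsection{A single variance component}
Let $\eta=0$ and $\Sigma=\psi K$, where $K$ has unit diagonal and eigenvalues $\lambda_k$, and $0<\psi\le\sigma^2<1$. Suppose that $V^{-1}$ has constant diagonal, as for a balanced phylogeny or a stationary field on a torus. Put $l_k=\lambda_k/(1+\psi\lambda_k)$, with average $\bar l$. For $v=(0,K)$ we have $b=\bar l\,\mathbf 1$, and the rows of $V^{-1}\circ V$ sum to one. Thus \eqref{closed} gives
$$\frac c2\sum_k(l_k-\bar l)^2\le\IB(v)\le\frac12\sum_k(l_k-\bar l)^2 .$$
The information about $\psi$ is therefore governed by the spread of the transformed spectrum, whatever the size of the largest eigenvalue.

\section{Discussion}
Under (R1) and (R2), the order of the information in a probit mixed model can be read from a Gaussian model, provided that the Gaussian model has one free scale per observation. The threshold arises because the reciprocal information $1/\iota(\xi_i)$ of a response ceases to be integrable at unit variance. Beyond it, a contrast that needs all clusters at once can be limited by the few clusters whose responses are nearly constant.

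Several limitations remain. The constant $c$ produced by the proof is very small, so $\mathcal V_*$ gives an order of magnitude and a lower bound rather than a usable standard error. Corollary 1 concerns nearby models only. Theorem 2 excludes a comparison for all designs at $\sigma^2\ge1$, but particular designs may still satisfy one. Finally, the logit model has no exact scale invariance, and we do not know the right Gaussian counterpart for it.

\appendix
\section{Derivation}
\subsection*{Notation and Standard Inequalities}
Constants $c,C>0$ depend only on $B$ and $\sigma^2$. Constants $C_L$ may also depend on a truncation level $L$. We write $\|\cdot\|_r$ for the $L^r$ norm. Fix $p\in(1,\sigma^{-2})$, and put $\gamma=2p/(p-1)$ and $\Omega_i=\exp(\xi_i^2/2)$. By (R1) and (R2), $\|(1+|\xi_i|)\Omega_i\|_{p'}\le C$ for some $p'>p$. This is the only place where the threshold enters.

We use four standard facts. In (F2) and (F4), $X\sim\mathcal N(m,\Gamma)$, and $r\ge2$.
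\begin{itemize}
\item[(F1)] Under a density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$, $\Var F\le\E[\nabla F^\top(\nabla^2\Psi)^{-1}\nabla F]$ (Brascamp \& Lieb, 1976).
\item[(F2)] $\|F(X)-\E F(X)\|_r\le C_r\|\,|\Gamma^{1/2}\nabla F(X)|\,\|_r$ (Pisier, 1986).
\item[(F3)] Martingale differences satisfy $\|\sum_iN_i\|_r^2\le C_r\sum_i\|N_i\|_r^2$ (Burkholder, 1973).
\item[(F4)] The derivative of $\E F(X)$ in the direction $(\dot m,\dot\Gamma)$ is $\E[\dot m^\top\nabla F+\frac12\tr(\dot\Gamma\nabla^2F)]$ (Price, 1958). Interpolating from an independent pair gives
$$|\Cov(g(X_i),h(X_j))|\le|\Gamma_{ij}|\,\E|g'(X_i)|\,\sup|h'| .$$
If $\E g'(X_i)=0$, a second interpolation gives the bound $\Gamma_{ij}^2\sup|g''|\sup|h''|$.
\end{itemize}

\subsection*{Proposition 1}
\textbf{Proof.} The law of $y$ is constant along $t\mapsto(e^{tD}\eta,e^{tD}Ve^{tD})$. Hence $\IB(v)=\IB(v+g_D)\le\IG(v+g_D)$, because $y$ is a function of $\xi+e$. For $D=\diag(z)$, expansion gives
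$$\IG(v+g_D)=\IG(v)+2b^\top z+z^\top\{I+V^{-1}\circ(V+\eta\eta^\top)\}z .$$
Minimizing over $z$ proves \eqref{closed}. \hfill$\blacksquare$

\subsection*{Auxiliary Gaussian Observations}
Both $\IB$ and $\IS$ are continuous in $\theta$, so in proving Theorem 1 we may assume $\Sigma\succ0$. For a function $G$ of $(\xi,y)$ and auxiliary random variables, put $\Lambda(G)=\partial_t\E_{\theta+tv}G|_{t=0}$. Only the law of $\xi$ varies with $t$. All functions and sampling rules below are built at $\theta$ and then held fixed.

For $\tau\in(0,1]^n$, let $T=\diag(\tau)$ and $V_\tau=\Sigma+T^{-1}$. Let
$$U=\xi+T^{-1/2}Z,\qquad\tilde U=\xi+T^{-1/2}\tilde Z,$$
where $Z,\tilde Z$ are standard normal and independent of each other and of $(\xi,y)$. Given $U$, we have $\xi\sim\mathcal N(m,\Gamma)$ with
$$\Gamma=(\Sigma^{-1}+T)^{-1}\preceq T^{-1},\qquad m=\eta+\Gamma T(U-\eta),\qquad\Cov(m)=\Sigma-\Gamma .$$
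Since $\Gamma T\Gamma\preceq\Gamma\preceq\Sigma$,
$$\kappa_i:=\sum_j\tau_j\Gamma_{ij}^2\le\Gamma_{ii}\le1 .$$

Let $\langle\cdot,\cdot\rangle_\tau$ be the Fisher inner product of $\mathcal N(\eta,V_\tau)$, and put $d^2=\langle v,v\rangle_\tau$. Define
$$a=V_\tau^{-1}\delta,\qquad A=V_\tau^{-1}\Delta V_\tau^{-1},\qquad
q(x)=a^\top(x-\eta)+\tfrac12(x-\eta)^\top A(x-\eta),$$
and write $q_i=\partial_iq(m)$. Then $\Lambda(q(\xi))=d^2$. We have $m=U-T^{-1}V_\tau^{-1}(U-\eta)$ and $\Gamma=T^{-1}-T^{-1}V_\tau^{-1}T^{-1}$. Their derivatives along $v$, at fixed $U$, are therefore
\begin{equation}\label{dots}
\dot m=T^{-1}\nabla q(U),\qquad\dot\Gamma=T^{-1}AT^{-1}=\Pi\Delta\Pi^\top,\qquad\Pi:=I-\Gamma T=\Gamma\Sigma^{-1}.
\end{equation}
Define
$$w_i=\frac{\partial d^2}{\partial\log\tau_i}=\frac{a_i^2+(AV_\tau A)_{ii}}{\tau_i},\qquad
\nu_i=\tau_i\dot\Gamma_{ii}^2,\qquad\D=d^2+\frac1{16}\sum_i\nu_i .$$
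Since $V_\tau\succeq T^{-1}$, we have $\sum_iw_i\le2d^2$, and so $\sum_i(w_i+\nu_i)\le16\D$. Also,
\begin{equation}\label{w}
\begin{gathered}
\tau_i\E\dot m_i^2=w_i,\qquad\E q_i^2\le\tau_iw_i,\qquad
\sum_j\frac{A_{ij}^2}{\tau_i\tau_j}=\sum_j\tau_i\tau_j\dot\Gamma_{ij}^2\le w_i,\\
|A_{ii}|\le\tau_i\sqrt{w_i},\qquad\sum_j|A_{ij}\Gamma_{ij}|\le\sqrt{\tau_iw_i\kappa_i}.
\end{gathered}
\end{equation}
The variables $\dot m_i$ and $q_i$ are Gaussian, so their higher moments obey the same bounds up to constants.

\subsection*{Lemma A.1 Choice of precision}
Let $0<\eps<1$ and $\IS(v)>0$. There is $\tau\in(0,\eps]^n$ such that the minimizer of $\D$ over $\{v+g_D\}$ satisfies
\begin{equation}\label{choice}
\D\ge\eps^2e^{-4/\eps}\,\IS(v),\qquad\sum_i\kappa_i(w_i+\nu_i)\le256\,\eps\,\D .
\end{equation}

\noindent\textbf{Proof.} Put $K=1/\eps$. Let $\tau(t)$ solve
$$\tau_i(0)=\eps,\qquad\frac{d}{dt}\log\tau_i=-u_i,\qquad u_i:=1+K\kappa_i(\tau).$$
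Then $d\Gamma_{ii}/dt=\sum_ju_j\tau_j\Gamma_{ij}^2\ge\kappa_i$. As $\Gamma_{ii}\le1$, it follows that $\int\kappa_i\,dt\le1$. Hence $\tau_i(t)\ge\eps e^{-2K}$ on $[0,K]$.

For a fixed direction, $d\dot\Gamma_{ii}/dt=2\sum_ju_j\tau_j\Gamma_{ij}\dot\Gamma_{ij}$. Therefore
$$\frac{d\D}{dt}=-\sum_iu_iw_i-\frac1{16}\sum_iu_i\nu_i+\frac14\sum_{i,j}u_j\tau_i\tau_j\dot\Gamma_{ii}\Gamma_{ij}\dot\Gamma_{ij}.$$
Note that $\sum_ju_j\tau_j\Gamma_{ij}^2\le(1+K)\kappa_i\le u_i$. By Cauchy--Schwarz and \eqref{w}, the double sum is at most
$$\Big(\sum_iu_i\nu_i\Big)^{1/2}\Big(\sum_ju_jw_j\Big)^{1/2}\le\frac18\sum_iu_i\nu_i+2\sum_ju_jw_j .$$
Consequently,
\begin{equation}\label{decay}
-\frac{d\D}{dt}\ge\frac K{32}\sum_i\kappa_i(w_i+\nu_i).
\end{equation}

Let $\D_*(t)$ be the minimum of $\D$ over $\{v+g_D\}$. The form $\D$ is positive definite, so its minimizer is smooth in $t$. By the envelope theorem, \eqref{decay} holds for $\D_*$, with the weights of the minimizer. From $V\preceq V_\tau\preceq V/\min_i\tau_i$ and $\nu_i\le w_i/\tau_i$, we get
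$$\D_*(0)\le2K\IS(v),\qquad\D_*(t)\ge\eps^2e^{-4K}\IS(v)\quad(0\le t\le K).$$
Thus $\log\{\D_*(0)/\D_*(K)\}\le8K$, and $-d\log\D_*/dt\le8$ at some $t\le K$. At that time \eqref{decay} gives \eqref{choice}. \hfill$\blacksquare$

\medskip
Fix $L\ge B+3$ and $\eps\le e^{-L^2}$. Until the end of the proof of Theorem 1, $\tau$ is as in Lemma A.1 and $v$ is replaced by the minimizer. This replacement changes neither $\IB(v)$ nor $\IS(v)$.

\subsection*{Lemma A.2 Removing the auxiliary observations}
Let $\mathcal O$ consist of finitely many index sets and their responses, each set being drawn from a law that depends only on the earlier sets and their responses. Let $S$ be a further set, independent of everything else, that includes the indices independently with probabilities $\lambda\tau_k$, where $0<\lambda\le1$. If $G=G(U,\tilde U,\mathcal O)$ is smooth in $(U,\tilde U)$, and it and its gradient grow polynomially, then
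$$\E\big(G-\E[G\mid\mathcal O,S,y_S]\big)^2\le\frac C\lambda\sum_k\frac1{\tau_k}\E\Big[\Omega_k\big\{(\partial_{U_k}G)^2+(\partial_{\tilde U_k}G)^2\big\}\Big].$$

\noindent\textbf{Proof.} Given $(\mathcal O,S,y_S)$, the density of $(\xi,Z,\tilde Z)$ is proportional to its prior density times one factor $\Phi(\pm\xi_k)$ for each sampled index. We have $-\partial_x^2\log\Phi(\pm x)\ge ce^{-x^2/2}$, since this function is positive and has the required behaviour in both tails by Mills' ratio. So the Hessian of the negative log-density dominates $\diag(\Sigma^{-1}+W,I,I)$, where $W=\diag(c1_{k\in S}/\Omega_k)$.

Apply (F1). The contributions of $Z$ and $\tilde Z$ have the stated form because $\Omega_k\ge1$. For the contribution of $\xi$, put $g=\nabla_UG+\nabla_{\tilde U}G$. Every $z$ supported on $S$ satisfies
$$g^\top(\Sigma^{-1}+W)^{-1}g=\max_h\{2g^\top h-h^\top\Sigma^{-1}h-h^\top Wh\}\le(g-z)^\top\Sigma(g-z)+\sum_{k\in S}\frac{z_k^2}{W_{kk}} .$$
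Take $z_k=1_{k\in S}\,g_k/(\lambda\tau_k)$ and average over $S$, which is independent of $(g,\xi)$. The result is at most $\sum_kg_k^2(\Sigma_{kk}+\Omega_k/c)/(\lambda\tau_k)$. \hfill$\blacksquare$

\subsection*{Construction of the Statistic}
\textbf{Sampling.} We draw three sets, each by independent inclusion of indices.
\begin{itemize}
\item The pilot $S_0$ has inclusion probabilities $e^{-L^2}\tau_i$. Put $\hat m=\E[m\mid S_0,y_{S_0}]$.
\item Given the pilot, $S_1$ has inclusion probabilities $\pi_i=\tau_i\,\omega_i(\hat m_i)\in[\tau_i,1]$, where
$$\omega_i(x)=\exp\Big\{\frac{\min(x^2,L^2)}{2(1+\Gamma_{ii})}\Big\}.$$
\item The set $S_2$ has inclusion probabilities $\tau_i$ and is independent of everything else.
\end{itemize}
Lemma A.2 with $G=m_i$ and $S=S_0$ gives $\E(\hat m_i-m_i)^2\le C_L\kappa_i$. Also, $\log\omega_i$ is $L$-Lipschitz. With $\mathcal B_i=\{|\hat m_i-m_i|>1\}$, we therefore have
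\begin{equation}\label{pilot}
\Prob(\mathcal B_i)\le C_L\kappa_i,\qquad e^{-L}\le\omega_i(\hat m_i)/\omega_i(m_i)\le e^L\quad\text{outside }\mathcal B_i .
\end{equation}

\noindent\textbf{Working residuals.} Let $\mu_i(x)=\Phi(x/\sqrt{1+\Gamma_{ii}})$, so that $\E[y_i\mid U]=\mu_i(m_i)$. Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-L,L]$ and to zero outside $[-L-1,L+1]$. Put $\chi_i=\chi(m_i)$, $H_i=1_{i\in S_1}/\pi_i$, $x_i=\tilde U_i-m_i$, and
$$r_i=\chi_i\,\frac{y_i-\mu_i(m_i)}{\mu_i'(m_i)},\qquad R_i^0=H_ir_i,\qquad R_i=R_i^0+(1-\chi_i)x_i .$$
A bar denotes conditional expectation given $(\xi,U)$, regarded as a function of $(\xi,m)$. For example,
$$\bar R_i=\chi_i\,\frac{\Phi(\xi_i)-\mu_i(m_i)}{\mu_i'(m_i)}+(1-\chi_i)(\xi_i-m_i).$$
Hence $\E[\bar R_i\mid U]=0$ and $\E[\partial_{\xi_i}\bar R_i\mid U]=1$.

\smallskip\noindent\textbf{Pair terms.} Call $i\ne j$ \emph{far} if $|\Gamma_{ij}|\le e^{-(L+1)^2}$, and \emph{near} otherwise. Let $P_{ij}=R_iR_j$ for far pairs and $P_{ij}=R_i^0R_j^0$ for near pairs. In both cases $\bar P_{ij}$ is the product of the two barred factors. Define
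$$\alpha_{ij}=\E[\partial_{\xi_i}\bar P_{ij}\mid U],\qquad
\Psi_{ij}=P_{ij}-\E[P_{ij}\mid U]-\alpha_{ij}x_i-\alpha_{ji}x_j .$$
The conditional expectations are smooth functions of $(m_i,m_j)$. Each barred factor is centered given $U$. As a function of $\xi_i-m_i$, it has derivatives of orders one to three bounded by $C_L$, and so does its derivative in $m_i$. The law of $\xi-m$ does not depend on $U$. Thus (F4) yields
\begin{equation}\label{alpha}
|\alpha_{ij}|+|\partial_{m_i}\alpha_{ij}|+|\partial_{m_j}\alpha_{ij}|+|\E[\partial_{\xi_i}^2\bar P_{ij}\mid U]|\le C_L|\Gamma_{ij}| .
\end{equation}
Finally, set
\begin{equation}\label{G}
G=q(m)+\sum_iq_iR_i+\frac12\sum_{i\ne j}A_{ij}\Psi_{ij},\qquad
f=\E[G\mid S_0,S_1,S_2,y_{S_0\cup S_1\cup S_2}].
\end{equation}
The statistic $f$ depends only on the binary responses and the sampled sets.

\subsection*{Lemma A.3 Information in the sample}
Let $\dot\ell$ be the score along $v$ of the observation $(U,\tilde U,S_0,S_1,S_2,y_{S_0\cup S_1\cup S_2})$. Then
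$$\E\dot\ell^2\le(Ce^{2L}+C_L\eps)\D .$$

\noindent\textbf{Proof.} The score of $U$ has variance $d^2$. Let $\mathcal L_i(\xi_i)$ be the likelihood of $\tilde U_i$ and, if it is sampled, of $y_i$. The selection probabilities involve only observed quantities. By (F4), the remaining part of $\dot\ell$ is therefore a conditional expectation of
$$\mathcal S=\sum_i\dot m_is_i+\frac12\sum_{i\ne j}\dot\Gamma_{ij}s_is_j+\frac12\sum_i\dot\Gamma_{ii}\tilde s_i,\qquad
s_i=\frac{\mathcal L_i'}{\mathcal L_i},\quad\tilde s_i=\frac{\mathcal L_i''}{\mathcal L_i}.$$
Factor $\mathcal L_i=\mathcal L_i^0\mathcal L_i^1$, where $\mathcal L_i^0$ is the likelihood of $y_i$ if $i\in S_0$ and is one otherwise. In the corresponding notation,
$$\mathcal S=\mathcal S^0+\mathcal S^1+\sum_{i,j}\dot\Gamma_{ij}s_i^0s_j^1 .$$

For one probit response at $\xi_i=x$, the two likelihood-derivative ratios have mean zero. Their second moments are $\iota(x)$ and $x^2\iota(x)$, both at most $Ce^{-0.45x^2}$. Hence, given $(\xi,U)$, the pairs $(s_i^0,\tilde s_i^0)$ are independent and centered, with second moments at most $Ce^{-L^2}\tau_i$. Given also the pilot, the pairs $(s_i^1,\tilde s_i^1)$ are independent and centered, with second moments at most $C\tau_i\zeta_i$, where
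$$\zeta_i=1+\omega_i(\hat m_i)e^{-0.45\xi_i^2}\le2e^{L^2/2}.$$
By \eqref{w}, both $\mathcal S^0$ and the cross term have second moment at most $C\D$. By \eqref{w}, Cauchy--Schwarz and $\zeta_i\ge1$,
$$\E(\mathcal S^1)^2\le C\sum_i(w_i+\nu_i)\E\zeta_i^2 .$$
A Gaussian integral gives
$$\E[\omega_i(m_i)^2e^{-0.9\xi_i^2}\mid U]\le\exp\Big\{m_i^2\Big(\frac1{1+\Gamma_{ii}}-\frac{0.9}{1+1.8\Gamma_{ii}}\Big)\Big\}\le e^{m_i^2/3}.$$
The expectation of the right side is at most $C$. By \eqref{pilot}, $\E\zeta_i^2\le Ce^{2L}+C_L\kappa_i$. Now apply \eqref{choice}. \hfill$\blacksquare$

\subsection*{Lemma A.4 Response of the statistic}
There is $c_0>0$, depending only on $B$, such that
$$\Lambda(G)\ge(c_0-Ce^{-cL^2}-C_L\sqrt\eps)\D .$$

\noindent\textbf{Proof.} The function $\bar G-q(\xi)+\frac12\tr(A\Gamma)$ has conditional mean zero given $U$. By the choice of $R_i$ and $\alpha_{ij}$, so does its gradient in $\xi$. Applying (F4) conditionally on $U$, and using $\Lambda(q(\xi))=d^2$, we obtain
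\begin{equation}\label{signal}
\Lambda(G)=d^2+\frac12\sum_{i\ne j}(k_{ij}-1)A_{ij}\dot\Gamma_{ij}+\frac12\sum_ih_i\dot\Gamma_{ii}.
\end{equation}
Here $k_{ij}=\E[\partial_{\xi_i}\partial_{\xi_j}\bar P_{ij}]$. Because $\mu_i''(x)/\mu_i'(x)=-x/(1+\Gamma_{ii})$,
$$h_i=-\frac{\E[q_i\chi_im_i]}{1+\Gamma_{ii}}-A_{ii}+\sum_{j\ne i}A_{ij}\E[\partial_{\xi_i}^2\bar P_{ij}].$$

\textbf{1. Off-diagonal terms.} As $0<\mu_i'\le1$, we have $k_{ij}\ge\E[\chi_i\chi_j\varphi(\xi_i)\varphi(\xi_j)]$. By Chebyshev's inequality, $m_i,m_j,\xi_i,\xi_j$ all lie in $[-B-3,B+3]$ with probability above one half. Thus $k_{ij}\ge c_0:=\varphi(B+3)^2/2$. The products $A_{ij}\dot\Gamma_{ij}=A_{ij}^2/(\tau_i\tau_j)$ are nonnegative, with sum at most $2d^2$. So the first two terms of \eqref{signal} add up to at least $c_0d^2$.

\textbf{2. Diagonal terms.} Let $D$ have diagonal entries $D_i=-\dot\Gamma_{ii}/\{2(1+\Gamma_{ii})\}$. Direct calculation gives
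$$\E[q_im_i]=a_i\eta_i+\{A(\Sigma-\Gamma)\}_{ii},\qquad
\langle v,g_D\rangle_\tau=\sum_iD_i\{a_i\eta_i+(AV)_{ii}\}.$$
Also $|\E[q_i(1-\chi_i)m_i]|\le Ce^{-cL^2}\sqrt{\tau_iw_i}$. By \eqref{w}, \eqref{alpha} and \eqref{choice},
\begin{align*}
\Big|\frac12\sum_ih_i\dot\Gamma_{ii}-\langle v,g_D\rangle_\tau\Big|
&\le\sum_i\sqrt{\nu_iw_i}\,\big(Ce^{-cL^2}+C\sqrt{\tau_i}+C_L\sqrt{\kappa_i}\big)\\
&\le(Ce^{-cL^2}+C_L\sqrt\eps)\D .
\end{align*}

Let $\dot\Gamma^g$ be the derivative of $\Gamma$ along $g_D$. Since $v$ minimizes $\D$,
$$\langle v,g_D\rangle_\tau=-\frac1{16}\sum_i\tau_i\dot\Gamma_{ii}\dot\Gamma^g_{ii}.$$
By \eqref{dots}, $\dot\Gamma^g=\Pi D\Gamma+\Gamma D\Pi^\top+2\Pi D\Pi^\top$. Its diagonal is
$$\dot\Gamma^g_{ii}=-\dot\Gamma_{ii}-4\tau_i\Gamma_{ii}D_i-2\sum_j\tau_j(1-\tau_j)\Gamma_{ij}^2D_j .$$
Moreover, $\sum_{i,j}\tau_i\tau_j\Gamma_{ij}^2|\dot\Gamma_{ii}\dot\Gamma_{jj}|\le\sum_i\kappa_i\nu_i$. Hence $\langle v,g_D\rangle_\tau\ge\frac1{16}\sum_i\nu_i-C\eps\D$. Adding the two parts proves the lemma. \hfill$\blacksquare$

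\subsection*{Lemma A.5 Moment bounds}
Let $\A$ be generated by $(\xi,U,\tilde U,y,S_0)$, and put $\|Y\|_*=\|\E[Y^2\mid\A]^{1/2}\|_\gamma$. By H\"older's inequality, $\E[\Omega_kY^2]\le C\|Y\|_*^2$. Call $Y_i$ \emph{elementary} if $\E[Y_i\mid U]=0$ and
$$Y_i=H_i(b_{i1}+b_{i2}y_i)+b_{i3}+b_{i4}x_i,$$
with $U$-measurable coefficients bounded by $C_L$. For elementary $Y_i,Y_i'$ and $U$-measurable $z_i,z_{ij}$,
\begin{align}
\Big\|\sum_iz_iY_i\Big\|_*^2&\le C_L\sum_i\frac{\|z_i\|_\gamma^2}{\tau_i},\label{lin}\\
\Big\|\sum_{i\ne j}z_{ij}\big(Y_iY_j'-\E[Y_iY_j'\mid U]\big)\Big\|_*^2&\le C_L\sum_{i\ne j}\frac{\|z_{ij}\|_\gamma^2}{\tau_i\tau_j}.\label{quad}
\end{align}

\noindent\textbf{Proof.} By Minkowski's inequality it suffices to argue conditionally on $U$, with constant coefficients. Write $Y_i=\bar Y_i+N_i+J_i$, where
$$N_i=b_{i2}\{y_i-\Phi(\xi_i)\}+b_{i4}\tau_i^{-1/2}\tilde Z_i,\qquad J_i=(H_i-1)(b_{i1}+b_{i2}y_i).$$
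Given $\A$, the $J_i$ are independent and centered, with variances at most $C_L/\tau_i$. Given $(\xi,U)$, the $N_i$ are independent and centered, with squared $L^\gamma$ norms at most $C_L/\tau_i$. The function $\bar Y_i$ is centered and $C_L$-Lipschitz in $\xi_i$. Treat the three sums by orthogonality, by (F3), and by (F2) with $\Gamma\preceq T^{-1}$, respectively. This proves \eqref{lin}, and also the same bound for each of the three parts.

Let $Q$ be the sum in \eqref{quad}. We bound $Q-\E[Q\mid\A]$, $\E[Q\mid\A]-\bar Q$ and $\bar Q$ in turn. The first equals
$$\sum_{i\ne j}z_{ij}\{J_i(\bar Y_j'+N_j')+(\bar Y_i+N_i)J_j'+J_iJ_j'\}.$$
Its second moment given $\A$ is at most $C_L$ times
$$\sum_i\frac1{\tau_i}\Big\{\sum_{j\ne i}z_{ij}(\bar Y_j'+N_j')\Big\}^2+\sum_j\frac1{\tau_j}\Big\{\sum_{i\ne j}z_{ij}(\bar Y_i+N_i)\Big\}^2+\sum_{i\ne j}\frac{z_{ij}^2}{\tau_i\tau_j},$$
and the linear bound applies to the inner sums. The second equals $\sum_{i\ne j}z_{ij}(N_i\bar Y_j'+\bar Y_iN_j'+N_iN_j')$. It is treated in the same way given $(\xi,U)$, using (F3) once for the mixed terms and twice for the last. For the third, (F2) applies, and
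$$|\partial_{\xi_i}\bar Q|\le C_L\Big|\sum_{j\ne i}z_{ij}\bar Y_j'\Big|+C_L\Big|\sum_{j\ne i}z_{ji}\bar Y_j\Big| .$$
The linear bound again finishes the estimate. \hfill$\blacksquare$

\subsection*{Lemma A.6 The statistic is nearly observable}
We have $\Var G\le C_L\D$ and
$$\E(G-f)^2\le(Ce^{2L-cL^2}+C_L\eps^{1/\gamma})\D .$$

\noindent\textbf{Proof.} The variables $R_i,R_i^0,x_i$ are elementary. Since $\Cov(m)\preceq V_\tau$, we have $\Var q(m)\le d^2$. Lemma A.5, \eqref{w} and \eqref{alpha} bound the remaining terms of \eqref{G}, which proves the first claim. For the second, we apply Lemma A.2 with $S=S_2$ and $\lambda=1$, and estimate the two gradients.

\smallskip\textbf{1. The gradient in $U$.} Let $g_i=\partial_{m_i}G$, with $\tilde U$, $y$ and the $H_j$ held fixed. Then $\partial_{U_k}G=\tau_k\sum_i\Gamma_{ki}g_i$. Differentiation shows that
$$\Theta_i:=\partial_{m_i}R_i+1,\qquad\Theta_i^0:=\partial_{m_i}R_i^0+\chi_i$$
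are elementary. Moreover, $\partial_{m_i}\E[P_{ij}\mid U]=\E[\partial_{m_i}P_{ij}\mid U]+\alpha_{ij}$. Writing $[Y]=Y-\E[Y\mid U]$, we find
\begin{align*}
g_i={}&q_i\Theta_i+A_{ii}R_i+\sum_{j\text{ far}}A_{ij}[\Theta_iR_j]+\sum_{j\text{ near}}A_{ij}[\Theta_i^0R_j^0]\\
&+\sum_{j\text{ near}}A_{ij}(R_j-\chi_iR_j^0)-\sum_{j\ne i}A_{ij}\{(\partial_{m_i}\alpha_{ij})x_i+(\partial_{m_i}\alpha_{ji})x_j\}.
\end{align*}
We claim that every deterministic vector $z$ satisfies
\begin{equation}\label{incoh}
\Big\|\sum_iz_ig_i\Big\|_*^2\le C_L\sum_iz_i^2w_i .
\end{equation}
For the four terms on the first line and for the term in $x_i$, this follows from Lemma A.5, \eqref{w} and \eqref{alpha}. For the remaining terms, note that near pairs satisfy $1\le C_L|\Gamma_{ij}|$. The total coefficient of each of $R_j,R_j^0,x_j$ is thus at most $C_L\sum_i|z_iA_{ij}\Gamma_{ij}|$ in absolute value. Its square is at most $C_L\kappa_j\sum_iz_i^2A_{ij}^2/\tau_i$. Divide by $\tau_j$, sum over $j$, and use \eqref{lin}, \eqref{w} and $\kappa_j\le1$. This proves \eqref{incoh}.

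Taking $z_i=\Gamma_{ki}$ gives
$$\sum_k\frac{\E[\Omega_k(\partial_{U_k}G)^2]}{\tau_k}\le C_L\sum_{k,i}\tau_k\Gamma_{ki}^2w_i=C_L\sum_i\kappa_iw_i\le C_L\eps\D .$$

\smallskip\textbf{2. The gradient in $\tilde U$.} We have
$$\partial_{\tilde U_i}G=(1-\chi_i)\Big(q_i+\sum_{j\text{ far}}A_{ij}R_j\Big)-\sum_{j\ne i}A_{ij}\alpha_{ij}.$$
We bound the contribution of each part to $\sum_i\tau_i^{-1}\E[\Omega_i(\partial_{\tilde U_i}G)^2]$. By \eqref{w}, \eqref{alpha} and \eqref{choice}, the last sum contributes at most $C_L\eps\D$. For the other parts, $\Omega_i$ can be replaced by $\Omega_i^*=\Omega_i1\{|m_i|>L\}$. H\"older's inequality gives
\begin{equation}\label{tail}
\|(1+|\xi_i|)\Omega_i^*\|_p\le Ce^{-cL^2}.
\end{equation}
So $q_i$ contributes at most $Ce^{-cL^2}\D$. Decompose
$$R_j=(\xi_j-m_j)+o_j+N_j+J_j,\qquad o_j:=\bar R_j-(\xi_j-m_j),$$
with $N_j$ and $J_j$ as in Lemma A.5. Below, all sums over $j$ run over indices far from $i$.

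\emph{(a) The Gaussian part.} The sum $\sum_jA_{ij}(\xi_j-m_j)$ is centered Gaussian with variance at most $\tau_iw_i$. By \eqref{tail}, it contributes at most $Ce^{-cL^2}\D$.

\emph{(b) The nonlinear part.} We have $\E[o_j\mid U]=\E[\partial_{\xi_j}o_j\mid U]=0$. By (F4), $|\Cov(o_j,o_k\mid U)|\le C_L\Gamma_{jk}^2$. Using $2|A_{ij}A_{ik}|\le A_{ij}^2\tau_k/\tau_j+A_{ik}^2\tau_j/\tau_k$, we see that $O_i=\sum_jA_{ij}o_j$ satisfies
$$\sum_i\frac{\|O_i\|_2^2}{\tau_i}\le C_L\sum_{i,j}\frac{A_{ij}^2\kappa_j}{\tau_i\tau_j}\le C_L\eps\D .$$
By (F2), $\sum_i\|O_i\|_{2\gamma}^2/\tau_i\le C_L\D$. Interpolation between $L^2$ and $L^{2\gamma}$, followed by H\"older's inequality in $i$, gives $\sum_i\|O_i\|_\gamma^2/\tau_i\le C_L\eps^{1/(\gamma-1)}\D$. This bounds the contribution of $O_i$.

\emph{(c) The response noise.} Given $(\xi,U)$, the $N_j$ are independent and centered. Their variances are at most $C_L+1/\tau_j\le(1+C_L\eps)/\tau_j$. They contribute at most $(Ce^{-cL^2}+C_L\eps)\D$.

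\emph{(d) The sampling noise.} Given $\A$, the $J_j=(H_j-1)r_j$ are independent and centered. By \eqref{pilot}, their variances are at most
$$\frac{r_j^2}{\pi_j}\le\frac1{\tau_j}\Big\{\frac{e^Lr_j^2}{\omega_j(m_j)}+C_L1_{\mathcal B_j}\Big\}.$$
Since $\E[\Omega_i1_{\mathcal B_j}]\le C_L\kappa_j^{2/\gamma}$, the second term contributes at most $C_L\sum_jw_j\kappa_j^{2/\gamma}\le C_L\eps^{2/\gamma}\D$.

For the first term, the inequality $\Phi(x)\{1-\Phi(x)\}\le e^{-x^2/2}$ and the support of $\chi$ give
$$\E[r_j^2\mid U]\le Ce^L\omega_j(m_j).$$
The function $\E[r_j^2\mid\xi,U]$ is Lipschitz in $\xi_j$, with constant at most $\{\chi_j/\mu_j'(m_j)\}^2\le Ce^{(L+1)^2}$. Because $i$ and $j$ are far, (F4) yields
$$\E[\Omega_ir_j^2\mid U]\le Ce^L\omega_j(m_j)\E[\Omega_i\mid U]+C\E[\,|\xi_i|\Omega_i\mid U].$$
Multiply by $1\{|m_i|>L\}/\omega_j(m_j)$ and take expectations, using $\omega_j\ge1$ and \eqref{tail}. This gives $\E[\Omega_i^*r_j^2/\omega_j(m_j)]\le Ce^{L-cL^2}$. So the first term contributes at most $Ce^{2L-cL^2}\D$.

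Adding all the contributions proves the lemma. \hfill$\blacksquare$

\subsection*{Theorem 1 Equivalence of metrics}
\textbf{Proof.} The upper bound is Proposition 1. For the lower bound we may assume $\IS(v)>0$. The difference $G-f$ is a function of the observation in Lemma A.3, so $\Lambda(G-f)=\E[\dot\ell\,(G-f)]$. Lemmas A.3, A.4 and A.6 give
$$\frac{\Lambda(f)}{\D}\ge c_0-Ce^{-cL^2}-C_L\sqrt\eps-\Big\{(Ce^{2L}+C_L\eps)(Ce^{2L-cL^2}+C_L\eps^{1/\gamma})\Big\}^{1/2}.$$
Choose first $L$ large and then $\eps$ small, both depending only on $B$ and $\sigma^2$, so that $\Lambda(f)\ge c_0\D/2$.

The conditional law of $(S_0,S_1,S_2)$ given $y$ does not vary with $t$. The Cram\'er--Rao inequality therefore applies to $f$, and
$$\frac{c_0^2\D^2}4\le\Lambda(f)^2\le\IB(v)\Var f\le\IB(v)\Var G\le C_L\IB(v)\D .$$
By \eqref{choice}, $\D\ge\eps^2e^{-4/\eps}\IS(v)$, and the theorem follows. \hfill$\blacksquare$

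\subsection*{Theorem 2 Sharpness}
\textbf{Proof.} Take $M\ge2$ clusters of size $k$, so that $n=Mk$. Cluster $j$ has the common predictor
$$\zeta_j=\sqrt{M/(M-1)}\,(Z_j-\bar Z),$$
where $Z_1,\dots,Z_M$ are independent standard normal variables with average $\bar Z$. Then $\eta=0$, $\Sigma_{ii}=1$ and $\Sigma\mathbf 1=0$. For $v=(\mathbf 1,0)$, formula \eqref{closed} has $b=0$ and gives $\IS(v)=n$.

Let $\mathcal L(\zeta)$ be the conditional likelihood of $y$. The derivative of $P_\theta(y)$ along $v$ is $\E[\mathbf 1^\top\nabla\mathcal L(\zeta)]$. Put
$$u_j(\zeta)=\frac{M/\iota(\zeta_j)}{\sum_l1/\iota(\zeta_l)} .$$
The vector field $\mathbf 1-u$ is bounded and is tangent to the hyperplane $\sum_j\zeta_j=0$. Its derivatives grow at most linearly, because $|(\log\iota)'(x)|\le C(1+|x|)$. Gaussian integration by parts on the hyperplane gives $\E[(\mathbf 1-u)^\top\nabla\mathcal L]=\E[\mathcal L\,J_M]$, where $J_M(\zeta)$ is square integrable and does not depend on $k$.

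The score is therefore $\E[u^\top\nabla\log\mathcal L+J_M\mid y]$. Given $\zeta$, the coordinates of $\nabla\log\mathcal L$ are independent and centered, with variances $k\,\iota(\zeta_j)$. Hence
$$\frac{\IB(v)}{\IS(v)}\le\E\Big[\Big\{\frac1M\sum_j\frac1{\iota(\zeta_j)}\Big\}^{-1}\Big]+\frac{\E J_M^2}{Mk}.$$
As $M\to\infty$, the empirical distribution of the $\zeta_j$ converges almost surely to $\mathcal N(0,1)$. By Mills' ratio,
$$\int\frac{\varphi(x)}{\iota(x)}\,dx=\int\frac{\Phi(x)\{1-\Phi(x)\}}{\varphi(x)}\,dx=\infty .$$
So the average in braces tends to infinity. Since $\iota$ is bounded, the first expectation tends to zero by dominated convergence. Choose $M$ large and then $k$ large. \hfill$\blacksquare$

\subsection*{Corollary 1 Nearby models}
\textbf{Proof.} The upper bound follows from data processing and $d_{\mathrm{TV}}\le d_{\mathrm H}$. For small $h_*$ the infimum is attained, since the distance tends to $\sqrt2$ when an entry of $D$ tends to zero or infinity. Let $Q=\mathcal N(\eta,V)$, and let $Q'$ be the optimally rescaled Gaussian. Let $v$ be the difference between their parameters, and put $t^2=\IG(v)$.

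Diagonalizing the two covariances simultaneously in the formula for the Gaussian Hellinger affinity shows that $t\asymp h_*$, with universal constants, when $h_*$ is small. Let $s_v$ be the Gaussian score and $\mathcal R=dQ'/dQ$. Then $\log\mathcal R-s_v$ is a quadratic polynomial with $L^2(Q)$ norm $O(t^2)$. Gaussian quadratic polynomials are subexponential on the scale of their $L^2$ norms. Therefore, uniformly in $n$,
$$\|\mathcal R-1-s_v\|_2+\|\sqrt{\mathcal R}-1-s_v/2\|_2\le Ct^2,\qquad\|s_v\|_4\le Ct .$$

Rescaling $Q$ is equivalent to rescaling $Q'$ inversely. Optimality thus makes $\sqrt{\mathcal R}-1$ orthogonal in $L^2(Q)$ to every score $s_{g_D}$. The projection of $s_v$ on these scores has norm at most $Ct^2$, and so $\IS(v)\ge t^2/2$ for small $t$.

By Theorem 1, $Y=\E[s_v\mid y]$ satisfies $\|Y\|_2\ge ct$. Hence $\|Y\|_1\ge\|Y\|_2^3/\|Y\|_4^2\ge ct$, with a smaller $c$. Finally,
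$$2\,d_{\mathrm{TV}}(P_\theta,P_{\theta'})=\|\E[\mathcal R-1\mid y]\|_1\ge ct-Ct^2,$$
which proves the lower bound for small $h_*$. \hfill$\blacksquare$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Brascamp, H. J., \& Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22, 366--389.

Breslow, N. E., \& Clayton, D. G. (1993). Approximate inference in generalized linear mixed models. \emph{Journal of the American Statistical Association}, 88, 9--25.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability}, 1, 19--42.

Chib, S., \& Greenberg, E. (1998). Analysis of multivariate probit models. \emph{Biometrika}, 85, 347--361.

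Dempster, E. R., \& Lerner, I. M. (1950). Heritability of threshold characters. \emph{Genetics}, 35, 212--236.

Dirksen, S., Maly, J., \& Rauhut, H. (2022). Covariance estimation under one-bit quantization. \emph{Annals of Statistics}, 50, 3538--3562.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 176, 737--755.

Gao, Z., Mo, H., \& Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.

Heagerty, P. J., \& Lele, S. R. (1998). A composite likelihood approach to binary spatial data. \emph{Journal of the American Statistical Association}, 93, 1099--1111.

Horvitz, D. G., \& Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47, 663--685.

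Jiang, J. (2013). The subset argument and consistency of MLE in GLMM: Answer to an open problem and beyond. \emph{Annals of Statistics}, 41, 177--195.

Jiang, J., Wand, M. P., \& Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. \emph{Journal of the Royal Statistical Society, Series B}, 84, 55--82.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 385--403.

Nakagawa, S., \& Schielzeth, H. (2013). A general and simple method for obtaining $R^2$ from generalized linear mixed-effects models. \emph{Methods in Ecology and Evolution}, 4, 133--142.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In \emph{Probability and Statistics} (pp.\ 213--234). Wiley.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Mathematics}, 1206, 167--241.

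Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Transactions on Information Theory}, 4, 69--72.

Qin, H., Mizuno, A., Morrison, K., White, A. K., \& Nakagawa, S. (2026). A geometric perspective for marginal $R^2$: Estimation and inference in generalized linear mixed models. arXiv:2611.14830.

Robins, J., Li, L., Tchetgen, E., \& van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 335--421.

Stein, M., Mezghani, A., \& Nossek, J. A. (2014). A lower bound for the Fisher information measure. \emph{IEEE Signal Processing Letters}, 21, 796--799.
\endgroup

\end{document}
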